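# A Short Convergence Proof for Online Feedback Optimization with Sensitivity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the convergence guarantee of Picallo, Ortmann, Bolognani and Dörfler for Online Feedback Optimization (OFO) with sensitivity estimation. The guarantee states that the estimation bias decays exponentially, the mean-square estimation error stays bounded, and, for a small step size, the input tracks the time-varying optimum. We work in their Gaussian random-walk model under the conditions that their proof uses: uniform upper and lower bounds on the noise covariances and the excitation, a strongly monotone and Lipschitz cost gradient, and a penalty gradient bounded along the trajectory. The original proof invokes the general stability theory of Kalman filters. We replace this theory by three consequences of the equation that defines the Kalman gain. The argument gives an explicit covariance bound and decay rate, and it allows feedback-dependent regressors and any square-integrable initial error. A scalar example shows that full rank of the input increments cannot replace uniform excitation.

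## I. Introduction

Distribution grids with volatile generation need frequent set-point updates, often without a reliable network model. Online Feedback Optimization (OFO) addresses this by running a gradient method for the AC Optimal Power Flow (AC-OPF) directly on grid measurements. The only model information it needs is the sensitivity of the outputs to the inputs. Picallo, Ortmann, Bolognani and Dörfler [1] estimate this sensitivity online with a Kalman filter, and their Proposition 1 bounds the estimation and tracking errors.

The difficult part of that proposition is the stability of the filter, for which several approaches exist. First, the classical theory of uniformly observable and controllable systems [2], [3] bounds the covariance by comparison with a suboptimal estimator, and then applies a Lyapunov argument. The proof in [1] checks the hypotheses of this theory and cites [2], [4]; the recent analysis in [5, Lemma 4] takes the same route. However, the classical theory treats the regressors as given, whereas in OFO they depend on past noise. Second, Guo [6] handles random regressors through recursive trace inequalities over successive windows, under a conditional excitation hypothesis weaker than the one used here. Finally, [7] gives Lyapunov conditions for a broad class of least-squares algorithms, but takes covariance bounds among its hypotheses.

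In this paper we prove the guarantee of [1], under the conditions used in its proof (Assumption 1), from a single identity. If $P$ is the covariance after a measurement with regressor $U$, noise covariance $R$ and gain $K$, then $PU^\top=KR$. We use this identity three times:

1. Multiplied by $U$, it bounds the covariance in the measured directions. One sum over an excitation window then bounds the whole covariance.
2. Multiplied by $K^\top$, it gives exponential forgetting.
3. Read as a vanishing correlation, it controls the error in closed loop.

No comparison estimator, optimality property of the filter, inverse of its covariance, or stability theorem is needed. The only probabilistic tool beyond elementary inequalities is the conditioning formula for Gaussian vectors.

The second use is the standard Joseph-form argument, cf. [3], [8]. The third adapts the usual induction for conditionally Gaussian filters, cf. [9], by following a cross-covariance instead of a covariance. Working with traces over windows goes back at least to [6]. The final passage from estimation to tracking is the contraction argument of [1]. Our contribution is the direct covariance bound and the closed-loop argument, which we have not seen in this form.

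Section II recalls the model and the controller. Section III states the result and relates it to the wording in [1]. Section IV examines two scalar cases, and Section V concludes. The Appendix contains the complete proof.

## II. Preliminaries: Grid Model, Sensitivity Estimation and OFO

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Delta x_t=x_{t+1}-x_t$ for $t\ge0$.

### A. Grid Model and AC-OPF

The input $u_t\in\mathbb R^{n_u}$ and the disturbance $d_t$ determine the output $y_t=\phi(u_t,d_t)\in\mathbb R^{n_y}$, where $\phi$ is continuously differentiable in $u$. Given a cost $f$, a penalty $g$ and nonempty closed convex sets $\mathcal U_t$, the target is the AC-OPF solution

$$
u_t^*\in\arg\min_{u\in\mathcal U_t}\ f(u)+g(\phi(u,d_t)).\tag{1}
$$

We denote the gradient of this objective by

$$
F_t(u)=\nabla f(u)+\nabla_u\phi(u,d_t)^\top\nabla g(\phi(u,d_t)).
$$

### B. Sensitivity Estimation

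Let $H_t=\nabla_u\phi(u_t,d_t)$ and $h_t=\operatorname{vec}(H_t)\in\mathbb R^n$, with $n=n_un_y$. The model of [1] is

$$
h_{t+1}=h_t+\omega_{p,t},\qquad \Delta y_t=U_th_t+\omega_{m,t},\qquad U_t=\Delta u_t^\top\otimes I.\tag{2}
$$

The noises are Gaussian with covariances $Q_t$ and $R_t$, called $\Sigma_{p,t}$ and $\Sigma_{m,t}$ in [1], which are known functions of $\Delta u_t$. Precisely, $\omega_{p,t}=Q_t^{1/2}\xi_t$ and $\omega_{m,t}=R_t^{1/2}\zeta_t$, where all $\xi_t,\zeta_t$ are independent standard Gaussian vectors.

Starting from deterministic $\hat h_0$ and $\Sigma_0\succeq0$, the estimate $\hat h_t=\operatorname{vec}(\hat H_t)$ follows

$$
\begin{aligned}
K_t&=\Sigma_tU_t^\top(R_t+U_t\Sigma_tU_t^\top)^{-1},\\
\hat h_{t+1}&=\hat h_t+K_t(\Delta y_t-U_t\hat h_t),\\
\Sigma_{t+1}&=(I-K_tU_t)\Sigma_t+Q_t.
\end{aligned}\tag{3}
$$

The estimation error is $e_t=h_t-\hat h_t$.

### C. Persistently Exciting OFO

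With step size $\alpha>0$ and Euclidean projection $\Pi$, the controller is

$$
u_{t+1}=\Pi_{\mathcal U_t}\big[u_t-\alpha\big(\nabla f(u_t)+\hat H_t^\top\nabla g(y_t)\big)+\omega_{u,t}\big].\tag{4}
$$

The entries of the excitation noise $\omega_{u,t}$ have mean zero and variance $\sigma_u^2$. We call $h_0,u_0,y_0$ and the sequences $(\omega_{u,t})$, $(\mathcal U_t)$ the *exogenous data*. The noises $(\xi_t,\zeta_t)_{t\ge0}$ are independent of these data, and $\mathbb E\|e_0\|^2<\infty$.

## III. Convergence Analysis

**Definition 1 (Uniform excitation).** The increments $\Delta u_t$ are *uniformly exciting* if there are an integer $N\ge1$ and constants $\gamma_2,\beta_2>0$ such that, almost surely and for all $t\ge0$,

$$
\gamma_2I\preceq\sum_{k=t}^{t+N-1}\Delta u_k\Delta u_k^\top\preceq\beta_2I.\tag{5}
$$

**Assumption 1.** The functions $f$ and $g$ are continuously differentiable, and the model (2) holds. There are positive constants $\gamma,\beta,\eta,L,L_g$ such that, almost surely and for all $t\ge0$:

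- (a) $\gamma I\preceq Q_t\preceq\beta I$ and $\gamma I\preceq R_t\preceq\beta I$;
- (b) the increments are uniformly exciting;
- (c) $(u-v)^\top(F_t(u)-F_t(v))\ge\eta\|u-v\|^2$ and $\|F_t(u)-F_t(v)\|\le L\|u-v\|$ for all $u,v$;
- (d) $\mathbb E\|\nabla g(y_t)\|^2\le L_g^2$.

These are the conditions on which the proof in [1] relies, but three of them are worded differently there.

First, [1] introduces excitation as a rank condition and then uses (5) in its proof. The rank condition alone makes the result false, see Section IV.

Second, [1] lists a bound $L_h$ on $\|\nabla g\|$ at the optimal output, justifies it by compactness of the operating range, and applies it at $y_t$. Condition (d) follows both from that compactness and from the bound as applied. We make no claim when $\nabla g$ is bounded only at the optimum.

Third, [1] writes $H_t$ for the Jacobian in $F_t$, and uses that $u_t^*$ is a fixed point of the projected step. Our proof needs only (c), this fixed-point property, and the value $F_t(u_t)$. It therefore also covers a Jacobian frozen at $H_t$, whenever the fixed-point property holds.

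**Proposition 1.** *Under Assumption 1, let*

$$
\kappa=\frac{N\beta(n_y+n\beta_2)}{\gamma_2},\qquad s=\kappa+\operatorname{tr}\Sigma_0,\qquad \rho=\exp(-\gamma/s).
$$

*There is a constant $c>0$ such that, for all $t\ge0$,*

$$
\text{Mean:}\qquad \|\mathbb E[e_t]\|^2\le c\rho^t,\tag{6}
$$

$$
\text{Covariance:}\qquad \max\{\mathbb E\|e_t\|^2,\ \operatorname{tr}\Sigma_t\}\le2\kappa+c\rho^t\quad\text{a.s.}\tag{7}
$$

*If $h_0\sim\mathcal N(\hat h_0,\Sigma_0)$ is independent of the other exogenous data, then also $\mathbb E\|e_t\|^2=\mathbb E[\operatorname{tr}\Sigma_t]$.*

*For any initialization, if $\alpha<2\eta/L^2$ and $\epsilon=\sqrt{1-2\eta\alpha+L^2\alpha^2}$, then for all $t\ge1$,*

$$
\begin{aligned}
\mathbb E\|u_t-u_t^*\|\le{}&\frac{1}{1-\epsilon}\Big(\sqrt{n_u}\,\sigma_u+\sup_{k<t}\mathbb E\|\Delta u_k^*\|+\alpha L_g\sqrt{2\kappa}\Big)\\
&+\epsilon^t\,\mathbb E\|u_0-u_0^*\|+\alpha L_g\,t\sqrt c\,\max(\epsilon,\sqrt\rho)^{t-1}.
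\end{aligned}\tag{8}
$$

*Proof:* See Appendix.

Since $\epsilon,\rho<1$, the second line of (8) tends to zero whenever $\mathbb E\|u_0-u_0^*\|$ is finite. Proposition 1 gives all the inequalities of [1, Proposition 1] exactly as printed. Indeed, with $\lambda=\max(1,L_g/L_h)$, the constants whose existence is asserted there can be taken as

$$
C_{h,1}=c,\qquad C_{h,2}=C_{h,5}=\frac{\gamma}{s},\qquad C_{h,4}=\lambda^2c,
$$

$$
\sqrt{C_{h,3}}=\lambda\sqrt{2\kappa}+\frac{(\sqrt{n_u}-1)\sigma_u}{\alpha L_h}.
$$

The last term appears because [1] bounds $\mathbb E\|\omega_{u,t}\|$ by $\sigma_u$, although $\sigma_u$ is the standard deviation of a single entry.

**Remark 1.** In [1] the equality $\mathbb E\|e_t\|^2=\operatorname{tr}\Sigma_t$ is stated without qualification. It needs an expectation on the right when feedback makes $\Sigma_t$ random. It also needs a consistent initialization, as the case $t=0$ shows. The inequalities (6)–(8) do not need such an initialization.

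## IV. Test Case

In this section we check the covariance bound and the role of (5) on a system that can be analyzed by hand.

### A. Setup

Take $n_u=n_y=1$, $Q_t=R_t=1$, $f(u)=u^2/2$, $g(y)=y$ and $\phi(u,d)=d^{(1)}u+d^{(2)}$. Generate $h_t$ and $y_t$ by (2), and set $d_t=(h_t,\ y_t-h_tu_t)$. Then $F_t(u)=u+h_t$, so conditions (a), (c) and (d) hold with all constants equal to one.

We let each $\mathcal U_t$ be a single point. This fixes the increments regardless of the excitation noise, and (3) gives

$$
\Sigma_{t+1}=1+\frac{\Sigma_t}{1+(\Delta u_t)^2\Sigma_t}.
$$

### B. Results

*1) Constant excitation:* Let the input alternate between $0$ and $a>0$. Then (5) holds with $N=1$ and $\gamma_2=\beta_2=a^2$, so $\kappa=1+a^{-2}$. Step 1 of the proof shows that $\Sigma_t\le\kappa$ for all $t\ge1$ and all $\Sigma_0$. This bound is sharp, because $\Sigma_1\to1+a^{-2}$ as $\Sigma_0\to\infty$.

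*2) Fading excitation:* Let $u_0=2$ and $\mathcal U_t=\{2^{-t}\}$. Every increment $\Delta u_t=-2^{-t}$ is nonzero, so the rank condition of [1] holds. However, $\Sigma_t\le\Sigma_0+t$ implies

$$
\Sigma_{t+1}-\Sigma_t=1-\frac{4^{-t}\Sigma_t^2}{1+4^{-t}\Sigma_t}\longrightarrow1,
$$

so $\Sigma_t\to\infty$. Hence neither the rank condition nor the presence of $\omega_{u,t}$ in (4) can replace (5).

## V. Conclusion and Outlook

Under Assumption 1, we have derived the estimation and tracking guarantees of [1] from the definition of the Kalman gain, without appeal to filter stability theory. The proof accounts for the dependence of the regressors on past noise, and gives an explicit covariance bound and decay rate.

Like the original result, ours concerns the idealized model (2) and assumes excitation of the projected increments. It would be useful to find conditions on the constraint sets under which the injected noise provides excitation in the conditional sense of [6], and to treat a sensitivity that follows the power flow equations instead of a random walk.

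## Appendix: Proof of Proposition 1

Write $S_t=R_t+U_t\Sigma_tU_t^\top$, $A_t=I-K_tU_t$ and $P_t=A_t\Sigma_t$. Then $\Sigma_{t+1}=P_t+Q_t$ and $P_t=\Sigma_t-K_tS_tK_t^\top\preceq\Sigma_t$. The gain equation $K_tS_t=\Sigma_tU_t^\top$ rearranges to

$$
P_tU_t^\top=K_tR_t.\tag{9}
$$

Multiply (9) by $U_t$ on the left and, separately, by $K_t^\top$ on the right. Since $U_tK_t=I-R_tS_t^{-1}$ and $U_t^\top K_t^\top=I-A_t^\top$, we get

$$
U_tP_tU_t^\top=R_t-R_tS_t^{-1}R_t\preceq\beta I,\tag{10}
$$

$$
P_t=A_t\Sigma_tA_t^\top+K_tR_tK_t^\top.\tag{11}
$$

By induction, (11) gives $P_t\succeq0$ and $\Sigma_{t+1}\succeq\gamma I$, so every $S_t$ is positive definite.

**Step 1: Covariance bound.** The covariance grows by at most $\beta I$ per step, so $\Sigma_{t+N}\preceq P_k+N\beta I$ for $t\le k<t+N$. By (5), the matrix $W=\sum_{k=t}^{t+N-1}U_k^\top U_k$ satisfies $\gamma_2I\preceq W\preceq\beta_2I$. Hence (10) gives

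$$
\gamma_2\operatorname{tr}\Sigma_{t+N}\le\sum_{k=t}^{t+N-1}\operatorname{tr}(U_k\Sigma_{t+N}U_k^\top)\le N\beta(n_y+\operatorname{tr}W)\le\gamma_2\kappa.
$$

For $t<N$ we have $\operatorname{tr}\Sigma_t\le\operatorname{tr}\Sigma_0+nN\beta\le s$. Thus

$$
\operatorname{tr}\Sigma_t\le s\quad(t\ge0),\qquad \operatorname{tr}\Sigma_t\le\kappa\quad(t\ge N).\tag{12}
$$

**Step 2: Forgetting.** By (11) and (12),

$$
A_t\Sigma_tA_t^\top\preceq\Sigma_{t+1}-\gamma I\preceq(1-\gamma/s)\Sigma_{t+1}\preceq\rho\,\Sigma_{t+1}.
$$

Let $\Phi_t=A_{t-1}\cdots A_1$, with $\Phi_1=I$. Iterating gives $\gamma\Phi_t\Phi_t^\top\preceq\Phi_t\Sigma_1\Phi_t^\top\preceq\rho^{t-1}\Sigma_t$, and therefore

$$
\|\Phi_t\|^2\le(s/\gamma)\rho^{t-1}.\tag{13}
$$

**Step 3: Estimation error.** By (2) and (3),

$$
e_{t+1}=A_te_t-K_t\omega_{m,t}+\omega_{p,t}.\tag{14}
$$

Let $z_t$ solve the same recursion from $z_1=\Sigma_1Q_0^{-1}\omega_{p,0}$. The coefficients are bounded, so $e_t$ and $z_t$ are square integrable.

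Let $\mathcal G_t$ be generated by the exogenous data and $\Delta y_0,\dots,\Delta y_{t-1}$. It determines $\hat h_t,\Sigma_t,U_t,K_t,Q_t$ and $R_t$. We claim that for $t\ge1$, given $\mathcal G_t$, the pair $(z_t,e_t)$ is jointly Gaussian with

$$
\mathbb E[z_t\mid\mathcal G_t]=0,\qquad \operatorname{Cov}(z_t,e_t\mid\mathcal G_t)=\Sigma_t.\tag{15}
$$

For $t=1$ this holds because $e_1-\omega_{p,0}=h_0-\hat h_1$ is $\mathcal G_1$-measurable and, given $\mathcal G_1$, $\omega_{p,0}\sim\mathcal N(0,Q_0)$.

Assume the claim at time $t$ and condition on $\mathcal G_t$. The new noises are independent of $(z_t,e_t)$, and $\Delta y_t=U_t\hat h_t+U_te_t+\omega_{m,t}$. So $(z_{t+1},e_{t+1},\Delta y_t)$ is jointly Gaussian, $z_{t+1}$ has mean zero, and (9) and (11) give

$$
\begin{aligned}
\operatorname{Cov}(z_{t+1},\Delta y_t)&=A_t\Sigma_tU_t^\top-K_tR_t=0,\\
\operatorname{Cov}(z_{t+1},e_{t+1})&=A_t\Sigma_tA_t^\top+K_tR_tK_t^\top+Q_t=\Sigma_{t+1}.
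\end{aligned}
$$

Conditioning further on $\Delta y_t$ preserves Gaussianity. By the first line, it changes neither the mean of $z_{t+1}$ nor its covariance with $e_{t+1}$. This proves the claim.

The difference $r_t=e_t-z_t$ equals $\Phi_tr_1$, so (13) gives $\mathbb E\|r_t\|^2\le(s/\gamma)\rho^{t-1}\,\mathbb E\|r_1\|^2$. From (15) and $\|e_t\|^2=2z_t^\top e_t+\|r_t\|^2-\|z_t\|^2$ we obtain

$$
\|\mathbb E[e_t]\|^2\le\mathbb E\|r_t\|^2,\qquad \mathbb E\|e_t\|^2\le2\,\mathbb E[\operatorname{tr}\Sigma_t]+\mathbb E\|r_t\|^2.
$$

Together with (12), this proves (6) and (7), with $c$ taken large enough to cover the finitely many times $t<N$.

If $h_0\sim\mathcal N(\hat h_0,\Sigma_0)$ is independent of the other exogenous data, omit $h_0$ from $\mathcal G_t$ and start the same induction at $t=0$ with $z_0=e_0$. Then $z_t=e_t$ for all $t$, and (15) gives $\mathbb E[\|e_t\|^2\mid\mathcal G_t]=\operatorname{tr}\Sigma_t$. Taking expectations proves the stated equality.

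**Step 4: Tracking.** Optimality in (1) gives $u_t^*=\Pi_{\mathcal U_t}[u_t^*-\alpha F_t(u_t^*)]$. By expanding the square and using (c), the map $u\mapsto u-\alpha F_t(u)$ is $\epsilon$-Lipschitz. The gradient used in (4) differs from $F_t(u_t)$ by $(\hat H_t-H_t)^\top\nabla g(y_t)$, and $\|\hat H_t-H_t\|\le\|e_t\|$. Since the projection is nonexpansive,

$$
\|u_{t+1}-u_{t+1}^*\|\le\epsilon\|u_t-u_t^*\|+\|\omega_{u,t}\|+\|\Delta u_t^*\|+\alpha\|e_t\|\,\|\nabla g(y_t)\|.
$$

Set $a_t=\mathbb E\|u_t-u_t^*\|$. The Cauchy–Schwarz inequality, (d) and (7) give

$$
a_{t+1}\le\epsilon a_t+\sqrt{n_u}\,\sigma_u+\mathbb E\|\Delta u_t^*\|+\alpha L_g\big(\sqrt{2\kappa}+\sqrt c\,\rho^{t/2}\big).
$$

Iterating, with $\sum_{k<t}\epsilon^k\le(1-\epsilon)^{-1}$ and $\sum_{k<t}\epsilon^{t-1-k}\rho^{k/2}\le t\max(\epsilon,\sqrt\rho)^{t-1}$, yields (8). $\blacksquare$

**Remark 2.** The auxiliary process $z_t$ is needed only because of feedback. If the increments are deterministic, as in the classical theory, then (11) and (14) give directly

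$$
\mathbb E[e_t]=\Phi_t\mathbb E[e_1],\qquad \mathbb E[e_te_t^\top]-\Sigma_t=\Phi_t\big(\mathbb E[e_1e_1^\top]-\Sigma_1\big)\Phi_t^\top,
$$

and these two formulas replace Step 3. In that case $\mathbb E[e_0e_0^\top]=\Sigma_0$ already implies $\mathbb E\|e_t\|^2=\operatorname{tr}\Sigma_t$, whether or not $h_0$ is Gaussian.
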